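\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof for Worst-case Adaptive Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive policy picks items one at a time and learns the state of each item it picks. Tang (2022) showed that, for a worst-case monotone and worst-case submodular utility with minimal dependency, a greedy policy attains a $\frac{1}{p+1}$ fraction of the optimal worst-case utility under any $p$-system constraint. That proof builds an unfavorable run of the optimal policy and charges each of its selections to a greedy round, using a partition lemma imported from the deterministic theory. We give a self-contained proof from two one-paragraph lemmas, with no partition and no matching between runs. Each item is priced at its worst-case marginal utility after the greedy policy has finished. An extremal choice shows that the optimal policy cannot guarantee a profit at these prices. Counting the items above a threshold shows that no feasible set costs more than $p$ times the greedy utility. The proof works for every real $p\geq 1$. The same approach recovers Tang's guarantees for cardinality and partition matroid constraints, and gives a simultaneous worst-case and average-case guarantee for $p$-systems in which all pairs of items are feasible.
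\end{abstract}

\section{Introduction}
In many selection problems the value of an item is learned only after the item is chosen. A learner sees a label after paying for it, and an engineer finds out whether a sensor works after installing it. A solution is then a policy, and it may be judged by its expected utility \citep{GK11a} or by its utility under the least favorable outcome. For the second criterion, \citet{Tang22} introduced \emph{worst-case submodularity} and proved that a greedy policy is a $\frac{1}{p+1}$-approximation under a $p$-system constraint. This is Theorem~1 of that paper, and it is our subject here.

The original proof follows two runs side by side. It fixes the worst run of the greedy policy, simulates the optimal policy against an adversary, and expands both utilities as sums of increments. It then splits the second run into groups of at most $p$ items, one group for each round of the first, so that every item could have been chosen in the round to which it is assigned. The existence of these groups is the combinatorial core of the theorem, and it is quoted from the work of \citet{CCPV11}. This leads to the following question:

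\emph{Can the guarantee be proved directly from the definitions, without assigning the optimal policy's items to greedy rounds?}

We show that it can. Let $\psi$ be the final observation in any greedy run, let $f(\psi)$ be its utility, and let the \emph{price} $w(e)$ of an item be its worst-case marginal utility given $\psi$. We prove that
\[
\text{optimal worst-case utility}\;\leq\; f(\psi)+\max_{I \text{ feasible}}\ \sum_{e\in I}w(e)\;\leq\;(p+1)f(\psi).
\]
The first inequality uses neither the greedy rule nor the $p$-system property. The second does not involve the optimal policy. Each takes one paragraph, and neither relies on an outside result.

The whole proof is at the start of Section~\ref{sec:wc}. The remainder of the paper is not needed for it. There we use the same prices to rederive the $1-1/e$ bound and the two hybrid-policy bounds of \citet[Theorems 2, 4 and 5]{Tang22}. We also treat the robust problem under $p$-system constraints, which that paper lists as future work.

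\section{Related Works}
\citet{NWF78} and \citet{FNW78} analyzed the greedy algorithm for deterministic monotone submodular functions. Bounding the optimum by the current value plus a sum of current marginals goes back to them, as does comparing an optimal set with the prefixes of the greedy solution in the submodular setting. For linear objectives, \citet{Jen76} and \citet{KH78} obtained the ratio $1/p$ on $p$-systems by comparing cardinalities at each weight level. Our Lemma~\ref{lem:count} adapts their argument. \citet{CCPV11}, building on a scheme of Jenkyns, proved the ratio $\frac{1}{p+1}$ by partitioning the optimal set. \citet{GK11b} used that partition in the average-case adaptive setting, and \citet{Tang22} used it in the worst-case setting. Tang's is the only earlier proof of the worst-case theorem that we know.

Worst-case adaptive problems were studied before by \citet{GB10} and by \citet{CLY14}, from whom the minimal dependency condition comes. The idea of answering the optimal policy with a least favorable state appears in Tang's proof and again in \citet{YT23}. Our Lemma~\ref{lem:price} reduces that simulation to one extremal choice. Its statement is implicit in those two papers, and it is the worst-case counterpart of the data-dependent bound of \citet{GK11a}. Thus both of our steps have clear precedents. Our contribution is to join them through one fixed linear function, which removes the partition lemma and the comparison of the two runs.

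\section{Preliminaries}
We follow the model of \citet{Tang22}. For a function $w$ on items and a set $A$ of items, we write $w(A)=\sum_{e\in A}w(e)$.

\subsection{Items and States.}
Let $E$ be a finite set of items and $O$ a set of states. The states of the items are given by a random map $\Phi:E\to O$ with a known discrete distribution. A \emph{realization} $\phi$ is a value that $\Phi$ takes with positive probability. A \emph{partial realization} $\psi$ is the restriction of a realization to a set $\dom(\psi)\subseteq E$, viewed as a set of item--state pairs. We write $\phi\sim\psi$ if $\phi$ extends $\psi$, and we put $O(e,\psi)=\{\phi(e):\phi\sim\psi\}$. As in the original model, the minima and maxima below are taken to be attained, which is automatic when $O$ is finite.

\subsection{Policy and Worst-case Submodularity.}
A \emph{policy} $\pi$ is a deterministic rule that, given the partial realization observed so far, selects a new item or stops. If $\pi$ reaches the observation $\sigma$ under one realization, then it reaches $\sigma$ under every $\phi\sim\sigma$. Let $E(\pi,\phi)$ be the set that $\pi$ selects under $\phi$. For a utility function $f:2^E\times O^E\to\mathbb{R}_{\geq0}$, define
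\[
f_{wc}(\pi)=\min_{\phi}f(E(\pi,\phi),\phi),\qquad f_{avg}(\pi)=\Ex[f(E(\pi,\Phi),\Phi)].
\]
The utility of a partial realization is $f(\psi)=\Ex[f(\dom(\psi),\Phi)\mid\Phi\sim\psi]$, and the worst-case marginal utility of an item is
\[
f_{wc}(e\mid\psi)=\min_{o\in O(e,\psi)}f(\psi\cup\{(e,o)\})-f(\psi).
\]
Note that $f_{wc}(e\mid\psi)=0$ for $e\in\dom(\psi)$.

\begin{definition}\label{def:wc}
The function $f$ is \emph{worst-case monotone} if $f_{wc}(e\mid\psi)\geq0$ whenever $e\notin\dom(\psi)$. It is \emph{worst-case submodular} if $f_{wc}(e\mid\psi')\leq f_{wc}(e\mid\psi)$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$. It has \emph{minimal dependency} if $f(\dom(\psi),\phi)=f(\psi)$ whenever $\phi\sim\psi$.
\end{definition}

We assume these three properties throughout. For $\psi\subseteq\psi'$ and every $e\in E$, they give
\begin{equation}\label{eq:basic}
f(\psi)\leq f(\psi')\qquad\text{and}\qquad 0\leq f_{wc}(e\mid\psi')\leq f_{wc}(e\mid\psi).
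\end{equation}
For the first statement, add the pairs of $\psi'\setminus\psi$ one at a time. The second restates the definition, except when $e\in\dom(\psi')$, in which case its middle term is $0$.

\subsection{Problem Formulation}
Let $\cI\subseteq2^E$ contain $\emptyset$ and be closed under taking subsets. Its members are called \emph{independent}. An item $e$ is \emph{available} to $S\in\cI$ if $e\notin S$ and $S\cup\{e\}\in\cI$. A \emph{base} of $R\subseteq E$ is an independent subset of $R$ to which no item of $R$ is available.

\begin{definition}
For a real number $p\geq1$, the pair $(E,\cI)$ is a \emph{$p$-system} if $|B'|\leq p|B|$ whenever $B$ and $B'$ are bases of the same set.
\end{definition}

Every independent subset of $R$ extends to a base of $R$. In a $p$-system it therefore has at most $p$ times as many items as any base of $R$.

A policy is \emph{feasible} if $E(\pi,\phi)\in\cI$ for every realization $\phi$. Let $\pi^*_{wc}$ and $\pi^*_{avg}$ be feasible policies that maximize $f_{wc}$ and $f_{avg}$, respectively. The \emph{worst-case problem} asks for a feasible policy that competes with $\pi^*_{wc}$. The \emph{robust problem} asks for a feasible policy with a large value of
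\[
\alpha(\pi)=\min\left\{\frac{f_{wc}(\pi)}{f_{wc}(\pi^*_{wc})},\ \frac{f_{avg}(\pi)}{f_{avg}(\pi^*_{avg})}\right\},
\]
where $0/0$ is read as $1$.

\section{Worst-case Adaptive Submodular Maximization}\label{sec:wc}
Algorithm~\ref{alg:greedy} describes the greedy policy $\pi^w$. Ties may be broken by any fixed rule.

\begin{algorithm}[htb]
\caption{Worst-case greedy policy $\pi^w$ \citep{Tang22}}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $t\leftarrow0$; $S_0\leftarrow\emptyset$; $\psi_0\leftarrow\emptyset$
\WHILE{some item is available to $S_t$}
\STATE $t\leftarrow t+1$
\STATE select $e_t\in\argmax\{f_{wc}(e\mid\psi_{t-1}): e\text{ is available to }S_{t-1}\}$
\STATE $S_t\leftarrow S_{t-1}\cup\{e_t\}$; $\psi_t\leftarrow\psi_{t-1}\cup\{(e_t,\Phi(e_t))\}$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ be worst-case monotone and worst-case submodular with minimal dependency, and let $(E,\cI)$ be a $p$-system. Then $f_{wc}(\pi^w)\geq\frac{1}{p+1}f_{wc}(\pi^*_{wc})$.
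\end{theorem}

Fix any realization, and suppose that $\pi^w$ stops after $b$ rounds under it. By minimal dependency, the utility of this run is $f(\psi_b)$. Put
\[
w(e)=f_{wc}(e\mid\psi_b),\qquad g_t=f_{wc}(e_t\mid\psi_{t-1}).
\]
Since the realization is arbitrary, the theorem follows from
\begin{equation}\label{eq:chain}
f_{wc}(\pi^*_{wc})\;\leq\;f(\psi_b)+\max_{I\in\cI}w(I)\;\leq\;f(\psi_b)+p\sum_{t=1}^b g_t\;\leq\;(p+1)f(\psi_b).
\end{equation}
The last inequality holds because $g_t\leq f(\psi_t)-f(\psi_{t-1})$ and $f(\psi_0)\geq0$. The first two are the following lemmas.

\begin{lemma}\label{lem:price}
Let $\psi$ be any partial realization and let $w(e)=f_{wc}(e\mid\psi)$. Then $f_{wc}(\pi^*_{wc})\leq f(\psi)+\max_{I\in\cI}w(I)$.
\end{lemma}
\emph{Proof:} Among the observations $\sigma$ that $\pi^*_{wc}$ reaches under realizations extending $\psi$, choose one with the most items subject to
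\begin{equation}\label{eq:noprofit}
f(\psi\cup\sigma)\leq f(\psi)+w(\dom(\sigma)).
\end{equation}
The empty observation qualifies, so $\sigma$ exists. Suppose that $\pi^*_{wc}$ selects another item $e$ after observing $\sigma$. Under some realization extending $\psi\cup\sigma$, this raises the left side by $f_{wc}(e\mid\psi\cup\sigma)$, which is at most $w(e)$ by \eqref{eq:basic}. It raises the right side by $w(e)$, so a larger observation qualifies, a contradiction. Hence $\pi^*_{wc}$ stops at $\sigma$. Therefore $\dom(\sigma)\in\cI$ and $f_{wc}(\pi^*_{wc})\leq f(\sigma)\leq f(\psi\cup\sigma)$, and \eqref{eq:noprofit} gives the claim. $\Box$

\begin{lemma}\label{lem:count}
In the greedy run fixed above, $w(I)\leq p\sum_{t=1}^b g_t$ for every $I\in\cI$.
\end{lemma}
\emph{Proof:} Fix $\tau\geq0$ and let $H=\{e\in I:w(e)>\tau\}$. Let $m$ be the least index such that no item of $H$ is available to $S_m$. It exists because nothing is available to $S_b$. Then $S_m$ is a base of $S_m\cup H$, and $H$ is independent, so $|H|\leq pm$. In each round $t\leq m$ some $e\in H$ was available, so the greedy rule and \eqref{eq:basic} give $g_t\geq f_{wc}(e\mid\psi_{t-1})\geq w(e)>\tau$. Thus
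\[
|\{e\in I:w(e)>\tau\}|\;\leq\;p\,|\{t:g_t>\tau\}|.
\]
Integrating over $\tau\geq0$ proves the lemma, since $x=\int_0^\infty\mathbf{1}[x>\tau]\,d\tau$ for $x\geq0$. $\Box$

\medskip
This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Remark.}
The original theorem takes $p$ to be an integer. The proof above does not, and it applies even when the partition used in the original proof does not exist. For example, take five items, and let the independent sets be all sets of at most two items together with one triple. This is a $\frac32$-system. A greedy run may stop at the two items outside the triple, and the triple cannot be split into two groups of size at most $\frac32$.

\subsection{Cardinality Constraint}
Let $\cI$ consist of the sets of at most $k$ items, and let $\pi^w_l$ be the greedy policy stopped after $l$ rounds. Here and in Sections~\ref{sec:card} and~\ref{sec:part}, a round that has no unselected candidate is idle and has marginal utility $0$. The case $l=k$ of the next result is Theorem~2 of \citet{Tang22}.

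\begin{theorem}\label{thm:card}
For $0\leq l\leq k$, we have $f_{wc}(\pi^w_l)\geq(1-e^{-l/k})f_{wc}(\pi^*_{wc})$.
\end{theorem}
\emph{Proof:} Fix a run and a round $t\leq l$. Given $\psi_{t-1}$, every item has worst-case marginal utility at most $g_t$. Lemma~\ref{lem:price} with $\psi=\psi_{t-1}$ therefore gives
\[
f_{wc}(\pi^*_{wc})-f(\psi_{t-1})\leq kg_t\leq k\bigl(f(\psi_t)-f(\psi_{t-1})\bigr).
\]
So the gap $d_t=f_{wc}(\pi^*_{wc})-f(\psi_t)$ satisfies $d_t\leq(1-1/k)d_{t-1}$. Since $d_0\leq f_{wc}(\pi^*_{wc})$, we get $d_l\leq e^{-l/k}f_{wc}(\pi^*_{wc})$. $\Box$

\section{Robust Adaptive Submodular Maximization}
Let $f_{avg}(e\mid\psi)=\Ex[f(\psi\cup\{(e,\Phi(e))\})-f(\psi)\mid\Phi\sim\psi]$. In this section we also assume that $f$ is \emph{adaptive submodular} \citep{GK11a}, that is, $f_{avg}(e\mid\psi')\leq f_{avg}(e\mid\psi)$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$. These marginals are nonnegative and vanish on observed items, so \eqref{eq:basic} holds for them too. The average-case form of Lemma~\ref{lem:price} is essentially the data-dependent bound of \citet{GK11a}. We include its proof.

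\begin{lemma}\label{lem:avg}
Let $\Psi$ be the final observation of any policy, and let $w_\Psi(e)=f_{avg}(e\mid\Psi)$. Then $f_{avg}(\pi^*_{avg})\leq\Ex[f(\Psi)+\max_{I\in\cI}w_\Psi(I)]$.
\end{lemma}
\emph{Proof:} Condition on $\Psi=\psi$, which is the event $\Phi\sim\psi$, and run $\pi^*_{avg}$. If it has observed $\sigma$ and selects $e$, then the expected increase of $f(\psi\cup\sigma)$ is $f_{avg}(e\mid\psi\cup\sigma)\leq w_\psi(e)$. Hence the expectation of $f(\psi\cup\sigma)-w_\psi(\dom(\sigma))$ never rises above its initial value $f(\psi)$. When the policy stops, $\dom(\sigma)\in\cI$ and $f(\sigma)\leq f(\psi\cup\sigma)$. Averaging over $\psi$ proves the lemma. $\Box$

\medskip
For a run of any policy $\pi$ and for $\star\in\{wc,avg\}$, use the notation of Section~\ref{sec:wc} and put $w^\star(e)=f_\star(e\mid\psi_b)$ and $g^\star_t=f_\star(e_t\mid\psi_{t-1})$. By telescoping, $\sum_t g^{wc}_t\leq f(\psi_b)$ in every run, and $\Ex[\sum_t g^{avg}_t]\leq f_{avg}(\pi)$. Lemmas~\ref{lem:price} and~\ref{lem:avg} thus give, for every constant $c\geq0$,
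\begin{equation}\label{eq:test}
\max_{I\in\cI}w^\star(I)\leq c\sum_t g^\star_t\ \text{ in every run of }\pi
\quad\Longrightarrow\quad
f_\star(\pi)\geq\frac{f_\star(\pi^*_\star)}{1+c}.
\end{equation}
We call a round \emph{$\star$-greedy} if it selects a candidate that maximizes $f_\star(e\mid\psi_{t-1})$.

\subsection{Cardinality Constraint}\label{sec:card}
The hybrid policy $\pi^h$ of \citet{Tang22} has two phases, each starting from the empty observation. The first has $\lfloor k/2\rfloor$ $wc$-greedy rounds, and the second has $\lceil k/2\rceil$ $avg$-greedy rounds. The output is the union of the two selections. By \eqref{eq:basic}, it is worth at least as much as either selection under every realization. The next result is Theorem~4 of that paper.

\begin{theorem}
Under a cardinality constraint $k$, we have $\alpha(\pi^h)\geq1-e^{-\lfloor k/2\rfloor/k}$.
\end{theorem}
\emph{Proof:} Theorem~\ref{thm:card} gives the worst-case bound. Let $\Psi_t$ be the observation of the second phase after $t$ rounds. Lemma~\ref{lem:avg}, applied to $\Psi_{t-1}$, gives
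\[
f_{avg}(\pi^*_{avg})-\Ex[f(\Psi_{t-1})]\leq k\,\Ex[g^{avg}_t]=k\bigl(\Ex[f(\Psi_t)]-\Ex[f(\Psi_{t-1})]\bigr).
\]
This is the recursion in the proof of Theorem~\ref{thm:card}, so the average-case ratio is at least $1-e^{-\lceil k/2\rceil/k}$. $\Box$

\subsection{Partition Matroid Constraint}\label{sec:part}
Let $E$ be partitioned into blocks $E_z$ with integer capacities $k_z\geq1$, and let $\cI=\{I:|I\cap E_z|\leq k_z\text{ for all }z\}$. The hybrid policy $\pi^m$ of \citet{Tang22} again returns the union of two phases that start from the empty observation. Each phase visits the blocks in order. Within $E_z$, the first phase has $\lfloor k_z/2\rfloor$ $wc$-greedy rounds and the second has $\lceil k_z/2\rceil$ $avg$-greedy rounds. The next result is Theorem~5 of that paper.

\begin{theorem}
Let $\gamma=\min_z\lfloor k_z/2\rfloor/k_z$. Then $\alpha(\pi^m)\geq\frac{\gamma}{\gamma+1}$.
\end{theorem}
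\emph{Proof:} We may assume $\gamma>0$. The $\star$-greedy phase spends at least $\gamma k_z$ rounds on $E_z$. By \eqref{eq:basic}, each of these rounds has $g^\star_t\geq\max_{e\in E_z}w^\star(e)$. Their total is therefore at least $\gamma\,w^\star(I\cap E_z)$ for every $I\in\cI$. Sum over $z$ and apply \eqref{eq:test} to this phase with $c=1/\gamma$. $\Box$

\subsection{Extension to $p$-System Constraints}
In a general $p$-system, two sets chosen separately need not have an independent union, so we interleave the two rules. The \emph{alternating policy} $\pi^{alt}$ is Algorithm~\ref{alg:greedy} with $f_{avg}$ in place of $f_{wc}$ in the even rounds.

\begin{theorem}\label{thm:alt}
Let $(E,\cI)$ be a $p$-system in which every set of at most $k$ items is independent, where $k\geq2$. Let $\gamma=\frac{\lfloor k/2\rfloor}{2\lfloor k/2\rfloor+1}$. Then $\alpha(\pi^{alt})\geq\frac{\gamma}{\gamma+p}$. This bound is at least $\frac{1}{3p+1}$ and tends to $\frac{1}{2p+1}$ as $k$ grows.
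\end{theorem}
\emph{Proof:} Fix a run, a criterion $\star$, a set $I\in\cI$ and a threshold $\tau\geq0$. Define $H$ and $m$ as in the proof of Lemma~\ref{lem:count}, using the prices $w^\star$. As before, $|H|\leq pm$. Suppose that $H\neq\emptyset$. Its items have positive price, so they are never selected. They are thus available to $S_t$ for all $t<k$, and so $m\geq k$. At least $\lfloor m/2\rfloor\geq\gamma m$ of the first $m$ rounds are $\star$-greedy, and each of those has $g^\star_t>\tau$. Hence $|H|\leq(p/\gamma)\,|\{t:g^\star_t>\tau\}|$, which also holds when $H$ is empty. Integrate over $\tau$ and apply \eqref{eq:test} with $c=p/\gamma$. The last claim follows because $\gamma\geq1/3$ and $\gamma\to1/2$. $\Box$

\medskip
The assumption $k\geq2$ cannot be dropped for deterministic policies. Take two items of which only one may be selected, and an additive utility. The first item is always worth $1$. The second is worth $0$ or $2M$ with equal probability, where $M\geq1$. All four assumptions on $f$ hold. Selecting the first item gives $\alpha=1/M$, and selecting the second item or nothing gives $\alpha=0$.

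\section{Conclusion}
The $\frac{1}{p+1}$ guarantee for the worst-case greedy policy follows from two facts about the marginal utilities left at the end of a greedy run. Read as prices, they bound what the optimal policy can guarantee. Counted above a threshold, they are bounded by the greedy gains. The same prices yield the robust guarantees. We leave open whether the ratio in Theorem~\ref{thm:alt} can be improved.

\end{document}
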